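# On the Variance of the Logarithm of Steele's Sequence Comparison Statistic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $T_{n,k}$ count the pairs of equal subsequences of length $k$ in two independent uniform words of length $n$ over $a$ letters, and let $T_n=\sum_k T_{n,k}$ be Steele's statistic. For each fixed $a\ge2$ there is $\rho_0>0$ such that, for $n^{5/6}\le k\le\rho_0n$, the variance of $\log(1+T_{n,k})$ is at least a constant times $k^7/n^6$. Throughout this range, $k^7/n^6$ is the exact order of the variance explained by one word. It is the exact order of the whole variance if also $k\ge n(\log n)^{-1/8}$. When $k\gg n^{10/11}$, the lower bound exceeds the variance predicted by Kardar–Parisi–Zhang scaling. We also prove that $\log(1+T_n)$ has variance of order $n$ over every sufficiently large fixed alphabet.

## 1 Introduction

Two predictions have long competed for the fluctuations of similarity scores of random words. For the longest common subsequence, Waterman (1994) conjectured linear variance, and Lember and Matzinger (2009) proved it for strongly biased binary letters. On the other hand, Hwa and Lässig (1996) treated alignments as directed polymers, which suggests the Kardar–Parisi–Zhang (KPZ) variance $n^{2/3}$. KPZ behaviour does occur when the indicators of matching letters are replaced by independent variables (Majumdar and Nechaev, 2005). For actual words, the simulations of Boutet de Monvel (1999) suggest a crossover from $n^{2/3}$ to a larger order.

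Steele (1982) proposed to count common subsequences instead of maximizing their length. Let $X=X_1\cdots X_n$ and $Y=Y_1\cdots Y_n$ have independent letters, uniform on $[a]=\{1,\dots,a\}$, and put
$$T_{n,k}=\sum_{i_1<\dots<i_k}\ \sum_{j_1<\dots<j_k}\mathbf 1(X_{i_1}=Y_{j_1},\dots,X_{i_k}=Y_{j_k}),\qquad T_n=\sum_{k=1}^nT_{n,k}.$$
Işlak and Özdemir (2020) studied $T_{n,k}$ for fixed $k$ and the mean of $T_n$ for growing alphabets. They left the case of growing $k$, and the further study of $T_n$, to future work.

For large $k$ the natural object is the logarithm of the count. The closest result we know is due to Jeong and Pernice (2026). They count embeddings of one binary word into another and show that the typical count is exponentially smaller than its mean. They do not determine the order of the variance.

We prove the following. For fixed $a\geq 2$ and $n^{5/6}\le k\le\rho_0n$, with $\rho_0=\rho_0(a)$ small, the variable $F=\log(1+T_{n,k})$ satisfies
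$$\operatorname{Var}F\ \ge\ \operatorname{Var}\mathbb E[F\mid X]\ \asymp\ \frac{k^7}{n^6}.$$
If also $k\ge n(\log n)^{-1/8}$, then $\operatorname{Var}F\asymp k^7/n^6$. In particular, at a small fixed density $\rho=k/n$ the variance has order $\rho^7n$, with constants independent of $\rho$. For $a$ large and $n\ge a$, the variance of $\log(1+T_n)$ lies between $cn/a^2$ and $Cn/\sqrt a$. We do not prove a limit law, or the lower bound for $T_n$ over small alphabets.

Here is the heuristic behind the exponents. Two random increasing chains of $k$ points in $[n]^2$ share about $k^{5/2}/n^2$ points. The weak-noise scaling of Alberts, Khanin and Quastel (2014) therefore assigns to our model the KPZ time $k^5/n^4$, and the variance $(k^5/n^4)^{2/3}$. The same scaling localizes a typical common subsequence within about $\rho^{-3}$ letters. We show that the squared letter imbalance in a block of $X$ of this length changes $F$ by about $\rho^2$. The $n\rho^3$ blocks then contribute variance $n\rho^7$, which dominates the KPZ prediction exactly when $k\gg n^{10/11}$.

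Several of our tools are borrowed.

- Bounding a variance through a biased perturbation of one word is the approach of Lember and Matzinger (2009).
- Our comparison of block sums along a coarse alignment is related to the test of Jeong and Pernice (2026) and to the coarse graining of Lacoin (2010).
- We choose its scale by quantitative differentiation, as in Dorronsoro (1985).
- The second moment estimate resembles that of Pinsky (2006) for permutations.
- The upper bound combines shifts with hypercontractivity, following Benjamini, Kalai and Schramm (2003). It reveals the letters in random order, as in Chatterjee (2008).

We now fix notation. In Sections 2–5, $a$ is fixed, $n^{5/6}\le k\le\rho_0n$, and
$$\rho=k/n,\qquad h=n\rho^5,\qquad t=\rho^{-1/100},\qquad \omega=(X,Y),\qquad Z=1+T_{n,k},\qquad F=\log Z.$$
Positive constants $c,C$ depend only on $a$, and $\asymp$ means equality up to such constants. We choose $\rho_0$ last. The symbol $o(\cdot)$ refers to $\rho\to0$, uniformly in the stated range. Note that $h\ge n^{1/6}\ge1/\rho$, so $n$ and $h$ are large. We use three standard inequalities.

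**(E)** For probability measures $P',P$, we have $E'\Phi\le\mathrm{KL}(P'\|P)+\log Ee^\Phi$.

**(H)** If a function $G$ of independent uniform letters has Hoeffding degree at most $d$, then $\|G\|_m\le C_{m,a}^d\|G\|_2$ for $m\geq2$ (O'Donnell, 2014, Chapter 10).

**(HW)** If $\xi$ has independent centered coordinates bounded by $1$ and $q=\xi^TA\xi$, then $\log Ee^{\lambda(q-Eq)}\le C\lambda^2\|A\|_{HS}^2$ for $|\lambda|\le c/\|A\|$ (Rudelson and Vershynin, 2013).

Section 2 compares $T_{n,k}$ with its mean, and Section 3 describes a typical common subsequence. Sections 4 and 5 prove the lower and upper variance bounds. Section 6 treats $T_n$.

## 2 Typical size of $T_{n,k}$

We call the positions of $X$ *columns* and those of $Y$ *rows*. A *chain* is a set of points of $[n]^2$, called *edges*, that increase strictly in both coordinates. It is a *matching* if $X_i=Y_j$ for each of its edges $(i,j)$. We write $T_r(x,y)$ for the number of matchings with $r$ edges of two words $x,y$. For uniform words of lengths $p,q$ its mean is
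$$\mu(p,q,r)=\binom pr\binom qra^{-r}.$$

Add the corners $(0,0)$ and $(n+1,n+1)$ to a chain. The open rectangles between consecutive points are its *gaps*. The *size* $|G|$ of a gap is the sum of its two side lengths. Every unmatched column or row belongs to exactly one gap.

For $k-2\le r\le k$, let $Q_r$ be the uniform law on pairs $(\omega,M)$ in which $M$ is an $r$-matching of $\omega$. Under $Q_r$ the chain $M$ is uniform. Given $M$, the letters are independent and uniform, apart from the equalities along the edges. The sides of the gaps are independent geometric variables of mean $(n+1)/(r+1)$, conditioned on an event of probability at least $cn^{-2}$. We call their unconditioned law the *free law*.

A gap is *regular* if both sides lie in $[1/\rho,2/\rho]$ and each word has at least $1/(2a\rho)$ ones in it. Chernoff's bound under the free law gives $c_1>0$ such that
$$Q_r(M\text{ has fewer than }c_1k\text{ regular gaps})\le e^{-ck}.\tag{2.1}$$

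**Theorem 2.1.** *Fix $a\ge2$ and let $n^{5/6}\le k\le\rho_0n$. There is an event $\mathcal G$ with $\mathbb P(\mathcal G^c)\le n^{-100}$ on which $T_{n,k}\ge e^{-Ch}\,\mathbb ET_{n,k}$ and*
$$c\rho^2\,T_r(X',Y)\le T_{r-1}(X',Y)\le C\rho^2\,T_r(X',Y),\qquad r=k-1,k,\tag{2.2}$$
*for every word $X'$ obtained from $X$ by deleting at most two letters.*

*Proof.* Consider any two words of length at most $n$. In an $r$-matching, at least $r/2$ edges have adjacent gaps of total size at most $16n/r$. The deletion of such an edge can be undone in at most $r(16n/r)^2$ ways. Hence
$$T_{r-1}\ge c(r/n)^2\,T_r,\tag{2.3}$$
which gives the first inequality of (2.2).

To bound $T_{n,k}$ from below, put
$$B=\lfloor h\rfloor,\qquad r=\lceil k/B\rceil+1,\qquad \ell=\lfloor1/\rho\rfloor,\qquad L=\ell\lfloor n/(B\ell)\rfloor.$$
A *skeleton* consists of $B$ rectangles placed corner to corner from the origin. Their side lengths $p_b,q_b$ belong to $\{L+\ell u:u\in\mathbb Z,\ |u|\le\sqrt r\}$ and satisfy $\sum p_b=\sum q_b=BL$. Zero is the most likely value of a sum of the uniform variables $u$, so there are at least $r^Bn^{-2}$ skeletons.

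Let $T_b^\circ$ count the $r$-matchings of rectangle $b$ whose last edge lies in its top right $\ell\times\ell$ square. Set $\Lambda_b=\log^+(\mu(p_b,q_b,r)/T_b^\circ)$, and say that the rectangle *fails* if $\Lambda_b>1/\rho$. A skeleton is *good* if at most $B/r$ rectangles fail and the remaining $\Lambda_b$ sum to at most $CB$.

For a fixed skeleton the $\Lambda_b$ are independent, and Lemma 2.1 below bounds their tails. By Rosenthal's inequality, the second requirement is violated with probability at most $C_mB^{-m}$ for every $m$. By the binomial tail bound, the first is violated with probability at most
$$(C_m\rho^{m-4})^{\max(1,\,cn\rho^9)}.$$
For a large fixed $m$, both bounds are at most $n^{-300}$. For the latter, distinguish whether $\rho\le n^{-1/18}$ or not. By Markov's inequality, at least half of the skeletons are good with probability at least $1-n^{-200}$.

Concatenate matchings of the rectangles of a good skeleton that do not fail. This produces matchings with $k'$ edges, where $k\le k'\le Br\le k+2B$. Stirling's formula gives
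$$\log\binom{p_b}r\ge\log\binom Lr+(p_b-L)\log\frac L{L-r}-C,\qquad \binom Lr^B\ge e^{-CB}r^{-B/2}\binom n{Br}.$$
Also $\mu(p_b,q_b,r)\le(C/\rho^2)^r$. The number of matchings produced is therefore at least
$$e^{-CB}(c\rho^2)^{Br-k'}\prod_{b=1}^B\mu(p_b,q_b,r)\ \ge\ e^{-CB}r^{-B}\rho^{2(k-k')}\,\mathbb ET_{n,k}.$$
The matching determines the skeleton once the failed rectangles and their sides are specified, which can be done in at most $e^{CB}$ ways. Summing over good skeletons, we find $k'\in[k,k+2B]$ with
$$T_{n,k'}\ge e^{-CB}\rho^{2(k-k')}\,\mathbb ET_{n,k}.$$
Repeated use of (2.3) now gives $T_{n,k}\ge e^{-Ch}\mathbb ET_{n,k}$.

The same argument applies to words of length $n-2$ and to $k-1$ or $k-2$ edges. By a union bound, $T_{r-1}(X',Y)\ge e^{-Ch}\mathbb ET_{n,r-1}$ for all the $X'$ and $r$ in (2.2), outside an event of probability $n^{-150}$.

Since $h=o(k)$, (2.1) and Markov's inequality show that, outside a further event of probability $e^{-ck}$, at least half of these matchings have $c_1k-2$ or more regular gaps. Each such matching can be extended by one edge in at least $ck/\rho^2$ ways. Thus $rT_r(X',Y)\ge ck\rho^{-2}T_{r-1}(X',Y)$, which completes the proof. ∎

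**Lemma 2.1.** *Let $\rho^{-4}\le r\le2\rho^{-4}$ and $p,q\in[r/(2\rho),2r/\rho]$. For uniform words of lengths $p,q$, define $T^\circ$ as above. Then for every $m\geq1$,*
$$\mathbb P\big(T^\circ<e^{-\lambda}\mu(p,q,r)\big)\le C_m\lambda^{-m},\qquad1\le\lambda\le1/\rho.$$

*Proof.* First take any $p,q\ge2r$, and put $R=T_r(x,y)/\mu(p,q,r)$. If $M$ is a uniform $r$-chain, then
$$R=\sum_S\mathbb P(S\subset M)\prod_{(i,j)\in S}\big(a\mathbf 1(x_i=y_j)-1\big).$$
A chain $S$ is determined by its rows and columns, so these terms are orthogonal.

For indices $u=(u_1<\dots<u_d)$, let $I_u$ and $J_u$ be the columns and rows of the corresponding edges of $M$. Primes denote an independent copy. Then
$$\sum_{|S|=d}\mathbb P(S\subset M)^2=\sum_{u,u'}\mathbb P(I_u=I'_{u'})\,\mathbb P(J_u=J'_{u'})\le(r/p)^d\sum_u\max_{\mathbf j}\mathbb P(J_u=\mathbf j).$$
Represent the vertical sides by geometric variables of parameter $\pi=(r+1)/(q+1)$. A sum of $\Delta$ of them has atoms at most $C\pi/\sqrt\Delta$. The sum of $r+1$ of them equals $q+1$ with probability at least $c\pi/\sqrt r$. With $u_0=0$ and $u_{d+1}=r+1$, the last maximum is therefore at most
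$$(C\pi)^d\sqrt r\prod_{l=0}^d(u_{l+1}-u_l)^{-1/2}.$$
The largest difference is at least $r/(d+1)$. Summing over the other differences gives
$$\sum_{|S|=d}\mathbb P(S\subset M)^2\le(C\gamma)^d,\qquad\gamma=r^{5/2}/(pq).$$
By (H), $\|R-1\|_{2m}\le C_m\sqrt\gamma$ when $\gamma\le c_m$. Hence, for all $\gamma$,
$$\mathbb P(R<1/2)\le C_m\gamma^m.\tag{2.4}$$

Now suppose $r\asymp\rho^{-4}$ and $p,q\asymp r/\rho$. Conditioning on the middle edge $(i,j)$ of $M$ gives
$$R=E_{(i,j)}\big[a\mathbf 1(x_i=y_j)R_1R_2\big],$$
where $R_1,R_2$ are the normalized counts on its two sides. Put $A=E_{(i,j)}[a\mathbf 1(x_i=y_j)]$. If $A\ge3/4$ and the $(i,j)$-probability of $\min(R_1,R_2)<u$ is at most $1/(4a)$, then $R\ge u^2/2$. Consequently
$$\mathbb P(R<u^2/2)\le\mathbb P(A<3/4)+4a\big(\mathbb P(R_1<u)+\mathbb P(R_2<u)\big),$$
where the right side also averages over $(i,j)$.

Iterate this $s$ times, with $2^s\le1/\rho$. Every subrectangle that appears carries $r'\ge c\rho^{-3}$ edges. Its sides are therefore of order $r'/\rho$, except with probability $C_m\rho^m$. For such sides the atom bound gives $\|A-1\|_2\le C\rho$, so $\mathbb P(A<3/4)\le C_m\rho^m$ by (H). At the last level we apply (2.4) with $\gamma\le C2^{-s/2}$. The iteration costs a factor $C(8a)^s$, which is absorbed because $m$ is arbitrary. Thus
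$$\mathbb P\big(R<2^{1-2^{s+1}}\big)\le C_m2^{-sm}.$$

Finally, decompose $T^\circ$ according to its last edge. Except with probability $Ce^{-c\ell}$, at least a fraction $1/(2a)$ of the corner square consists of matching pairs. Apply the last display to the rectangle below each point of that square, and use Markov's inequality on the fraction of points where it fails. Since $\ell^2\mu(p-\ell,q-\ell,r-1)\ge c\mu(p,q,r)$, the lemma follows. ∎

## 3 Shape of a typical common subsequence

For $d=0,1,2$, define a probability measure $P_d$ by
$$E_d\Phi=\frac1{z_d}\,\mathbb E\Big[\frac{\mathbf 1_{\mathcal G}}Z\sum_{|M|=k-d}\Phi(\omega,M)\Big].$$
The sum is over matchings, and $z_d$ is the normalizing constant. By Theorem 2.1, the $\omega$-marginal of $P_d$ is at most $C\,\mathbb P$, and
$$z_d\asymp\rho^{2d},\qquad P_d\le e^{Ch}Q_{k-d}.\tag{3.1}$$
We record three consequences.

*Gaps.* By (2.1) and (3.1), there are at least $c_1k$ regular gaps with $P_d$-probability $1-o(1)$. Relative to the free law, the sides have entropy at most $Ch$. Under that law,
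$$E\exp\big(\tfrac14\rho|G|\mathbf 1(|G|>t/\rho)\big)\le1+e^{-ct}.$$
So (E) gives
$$E_d\sum_G\rho|G|\,\mathbf 1(|G|>t/\rho)\le Ch.\tag{3.2}$$

*Quadratic forms.* Let $\xi$ be as in (HW) under a reference law, conditionally on some data. Let $A$ be a matrix determined by the data, with $\|A\|\le\alpha$ and $\|A\|_{HS}\le\beta$. Let $\bar q$ be the conditional mean of $\xi^TA\xi$ under the reference law. If another law has average conditional relative entropy at most $H$, then (E) and (HW) give
$$|E'[\xi^TA\xi-\bar q]|\le C(\beta\sqrt H+\alpha H).\tag{3.3}$$
Under $Q_{k-d}$, the word $Y$ is uniform given $M$ and the unmatched letters of $X$. With these as the data, (3.3) applies to $P_d$ with $H=Ch$.

*Oscillations.* Let $f$ be the piecewise linear function with $f(i+j)=j-i$ at the edges and corners of $M$, extended by zero after time $2n+2$. It is $1$-Lipschitz, and each gap corresponds to a time interval of length $|G|$. Let $O_b$ be the oscillation of $f$ on $[bL_0,(b+1)L_0]$. With $v=\rho^2$ and $L_0=\rho^{-5}$, each $P_d$ satisfies
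$$E\sum_bO_b^2\le Cv^2L_0n.\tag{3.4}$$

To prove (3.4), divide the gaps into consecutive groups, each with between $\rho^{-4}$ and $1.1\rho^{-4}$ members. Consider a group of duration $T$ on which $f$ has oscillation $O$. Put $\chi=\rho O^2/L_0$ if $T\in[L_0,3L_0]$, and $\chi=\rho(T+L_0)$ otherwise. Under the free law the groups are independent, and the inequalities of Bernstein and Lévy give $Ee^{c\chi}\le2$. Hence $E_d\sum\chi\le Ch$ by (E).

On intervals that meet a group of the second kind, use $O_b\le L_0$. Each other interval meets boundedly many groups, and each of these meets boundedly many intervals. Thus $\sum O_b^2\le C(L_0/\rho)\sum\chi$, which proves (3.4).

The next theorem encloses most of a chain in a region of small entropy. Given $W$, divide $[n]$ into *blocks* of $W$ consecutive positions, the last possibly shorter. A product of two blocks is a *cell*.

**Theorem 3.1.** *Let a random chain satisfy (3.4) for some $v\le1$ and $L_0\ge1/(v\rho)$. For each $\delta\in(0,1/2)$ there is $K$ with the following property. For each $\varepsilon>0$ there is $C'$, depending on $\delta$, $\varepsilon$ and the constant in (3.4), such that if $n\ge C'L_0$, then there are an integer $W\in[vL_0,C'vL_0]$, a number $L\ge L_0$ and a union of cells $\mathcal T=\mathcal T(M)$ satisfying:*

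1. *Each block of rows and each block of columns contains at most $K$ cells of $\mathcal T$.*
2. *$\mathcal T$ is determined by the values of $f$ at the multiples of $L$, and its Shannon entropy is at most $\varepsilon vn/W$.*
3. *The expected number of gaps that have both sides in $[\delta/\rho,1/(\delta\rho)]$, and whose closure contains a point of $[n]^2\setminus\mathcal T$, is at most $\delta\rho n$.*

*Proof.* Let $f_s$ interpolate $f$ linearly at the multiples of $L_s=2^sL_0$, and write $\|g\|^2=n^{-1}E\int g^2$. By (3.4), $\|f-f_0\|\le CvL_0$ and $\|f_0'\|\le Cv$. The functions $f'_{s-1}-f'_s$ are orthogonal, and $\|f_{s-1}-f_s\|\le L_s\|f'_{s-1}-f'_s\|$. Therefore
$$\sum_{s=1}^S\|f-f_s\|/L_s\le Cv\sqrt S.$$
For a large constant $S$, choose $s\in[S/2,S]$ with $\|f-f_s\|\le CvL_s/\sqrt S$. Put $L=L_s$ and $W=\lceil vL/S^{1/4}\rceil$.

Round the values $f(bL)$ to the nearest multiples of $W$, and interpolate to obtain $\hat f$. There are $O(n/L)$ increments. In units of $W$ they are integers, whose expected absolute values average at most $CS^{1/4}$. For large $S$, the entropy of $\hat f$ is thus at most
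$$C\frac nL\log S\le C\,\frac{\log S}{S^{1/4}}\,\frac{vn}W\le\varepsilon\frac{vn}W.$$

Since $\hat f$ is $2$-Lipschitz, the region $\mathcal R=\{(i,j):|j-i-\hat f(i+j)|\le2W\}$ meets at most $Cn/W$ cells. Discard every block of rows or columns that contains more than $K$ of these cells. Let $\mathcal T$ consist of the cells that remain. The discarded blocks have total length at most $Cn/K$.

For large $S$, a gap as in (3) has size at most $W/20$. If its closure leaves $\mathcal R$, then $|f-f_s|\ge W$ throughout its time interval. Such times have expected measure at most $Cn/\sqrt S$. This accounts for at most $C\rho n/(\delta\sqrt S)$ gaps in expectation. At most $C\rho n/(\delta K)$ further gaps of this kind touch a discarded block. Take $K$ to be a large multiple of $\delta^{-2}$, and then take $S$ large. ∎

## 4 Lower bound for the variance

**Theorem 4.1.** *For each $a\ge2$ there are $\rho_0,c>0$ such that, for $n^{5/6}\le k\le\rho_0n$,*
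$$\operatorname{Var}F\ge\operatorname{Var}\mathbb E[F\mid X]\ge c\,k^7/n^6.$$

We first set up a truncation that is also used in Section 5. Put
$$\sigma_i=\mathbf 1(X_i=1)-\mathbf 1(X_i=2),\qquad\tau_j=\mathbf 1(Y_j=1)-\mathbf 1(Y_j=2),\qquad D_i\Phi=\tfrac12\big(\Phi|_{X_i=1}-\Phi|_{X_i=2}\big).$$
Write $\langle\cdot\rangle$ for the uniform average over $Z$ states: the $k$-matchings, and one dummy state on which all statistics of matchings vanish.

An interval $J$ of a word is *balanced* if the count of every letter in it is within $t\sqrt{|J|}$ of $|J|/a$. By Hoeffding's inequality,
$$\mathbb E\,\#\{\text{unbalanced intervals of length at most }\rho^{-20}\}\le\rho^{200}n.\tag{4.1}$$
The same bound holds under $P_d$, up to a constant.

Let $\Gamma$ be either $4t/\rho$ or $\rho^{-20}$. A gap is *good* if its size is at most $\Gamma$ and its rows form a balanced interval of $Y$. Let $A$ be a set of one or two columns, and let $M\setminus A$ be $M$ without its edges in those columns. Define $Z^A$ to be $1$ plus the number of $k$-matchings $M$ in which each edge in a column of $A$ lies in a good gap of $M\setminus A$.

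**Lemma 4.1.** *There are random variables $\zeta_i\ge0$ such that, on $\mathcal G$,*
$$\log(Z/Z^A)+\log^2(Z/Z^A)\le\sum_{i\in A}\zeta_i.$$
*Moreover, $\mathbb E\sum_i\zeta_i$ is $o(h)$ if $\Gamma=4t/\rho$, and is at most $\rho^{10}n$ if $\Gamma=\rho^{-20}$.*

*Proof.* For an edge $e$, let $|e|$ be the total size of the two gaps before it and the two gaps after it. Call $e$ *exceptional* if $|e|>\Gamma$, or if its row lies in an unbalanced interval of length at most $\Gamma$. Call a matching *bad* if $Z^A$ does not count it.

A bad $M$ has an exceptional edge in a column of $A$. Let $e$ be such an edge with the largest $|e|$. Let $N(M)$ be the number of matchings that have the same $M\setminus A$ and use the same columns of $A$. Then $N(M)\le(\Gamma+|e|)^2$.

Put $\beta=\mathbf 1_{\rm bad}\log N$. Applying (2.2) with the columns of $A$ deleted gives $\sum_{M\text{ bad}}1/N(M)\le3Z^A$. Thus $\langle e^{-\beta}\rangle\le4Z^A/Z$, and Jensen's inequality gives
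$$\log(Z/Z^A)\le\log4+\langle\beta\rangle.$$
When $\langle\mathbf 1_{\rm bad}\rangle\le1/2$, we also have $\log(Z/Z^A)\le2\langle\mathbf 1_{\rm bad}\rangle$. Hence we may take
$$\zeta_i=C\,\mathbf 1_{\mathcal G}\big\langle\mathbf 1(\text{column }i\text{ has an exceptional edge }e)\log^2(\Gamma+|e|)\big\rangle.$$

The edges with $|e|\le\Gamma$ contribute at most $\rho^{100}n$ to $\mathbb E\sum\zeta_i$, by (4.1). If $\Gamma=4t/\rho$, the others contribute at most $Ch\log^2(1/\rho)/t$, by (3.2). If $\Gamma=\rho^{-20}$, they contribute at most $Cn\log^2\Gamma/\Gamma$, because $\sum_e|e|\le Cn$. ∎

If column $i$ lies in a good gap of $M$, let $S_i(M)$ be the sum of $\tau_j$ over the rows of that gap. Otherwise put $S_i(M)=0$. On $\mathcal G$ define
$$m_i=\sigma_i^2\frac{D_iZ^{\{i\}}}Z=\frac{\sigma_i^2}{2Z}\sum_{|M|=k-1}S_i(M).\tag{4.2}$$
For $i<i'$, define also
$$b_{ii'}=b_{i'i}=\sigma_i^2\sigma_{i'}^2\frac{D_iD_{i'}Z^{\{i,i'\}}}Z=\frac{\sigma_i^2\sigma_{i'}^2}{4Z}\sum_{|M|=k-2}\ \sum_{j<j'}\tau_j\tau_{j'}.\tag{4.3}$$
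In (4.3) both columns must lie in good gaps of $M$, and $j,j'$ run over the rows of the respective gaps. Off $\mathcal G$, set $m_i=b_{ii'}=0$.

We will average over the values $1,2$ of one or two letters. The cases in which some resulting $\omega$ lies outside $\mathcal G$ contribute $O(n^{-50})$ to all the sums below, and we omit them.

*Proof of Theorem 4.1.* Take $\Gamma=4t/\rho$ and $\eta=t^2\rho^{3/2}$. Since $|S_i|\le2t\sqrt\Gamma$, (2.2) gives $|m_i|\le\eta$. It also gives $|b_{ii'}|\le\eta^2$. For two columns in the same gap, this uses $2\sum_{j<j'}\tau_j\tau_{j'}=S_i^2-\sum_j\tau_j^2$.

Apply Theorem 3.1 to $(P_0+P_1)/2$ with $\delta=c_1/10$ and a small constant $\varepsilon$, to be fixed in Step 3. Then $W\asymp\rho^{-3}$. For a block $I$ put $m_I=\sum_{i\in I}m_i$, and let
$$\Theta=\sum_I\sum_{i\ne i'\in I}\sigma_i\sigma_{i'}.$$
This is a centered function of $X$ with variance at most $2nW$. By the Cauchy–Schwarz inequality, it suffices to prove
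$$\mathbb E[\Theta F]\le-c\rho^2n.\tag{4.4}$$

*Step 1: expansion.* Fix $i<i'$ and all other letters. Let $X_i,X_{i'}$ range over $\{1,2\}$, with signs $\sigma,\sigma'$. Write
$$Z^{\{i,i'\}}=Z_0R,\qquad R=1+u\sigma+u'\sigma'+w\sigma\sigma'.$$
The same estimates, with (2.2) applied after deleting both columns, give $|u|,|u'|\le\eta$ and $|w|\le\eta^2$. Here the matchings that use both columns contribute only $O(\rho^4\Gamma^2)$ to $u$ and $u'$.

Let $\zeta$ be the sum of $\zeta_i+\zeta_{i'}$ over the four choices of signs. Up to errors $O(\zeta)$,
$$F=\log(Z_0R),\qquad m_i=\frac{u+w\sigma'}R,\qquad m_{i'}=\frac{u'+w\sigma}R,\qquad b_{ii'}=\frac wR.$$
The first relation is Lemma 4.1. The other three follow from it if $\zeta\le1$, since all the partition functions are then comparable with $Z_0$. If $\zeta>1$, they hold because both sides are bounded.

Terms of odd order vanish on averaging over the signs. Up to errors $O(\eta^4)$, the averages of $\sigma\sigma'\log R$, of $w/R$ and of $(u+w\sigma')(u'+w\sigma)/R^2$ are therefore $w-uu'$, $w$ and $uu'$, respectively.

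Now sum over all pairs in a common block. The errors total $O(nW\eta^4)+o(Wh)=o(\rho^2n)$. Also $\sum_im_i^2\le n\eta^2=o(\rho^2n)$. Hence
$$\mathbb E[\Theta F]=\mathbb E\sum_I\sum_{i\ne i'\in I}b_{ii'}-\mathbb E\sum_Im_I^2+o(\rho^2n).\tag{4.5}$$

*Step 2: the first term of (4.5) is negligible.* In sums such as (4.2) and (4.3), we may drop the balance requirement on the gaps. By (4.1), the total expected error in this step and the next is at most $\rho^{100}n$.

If row $j$ lies in a gap of size at most $\Gamma$, let $U_{Ij}$ be the number of columns $i\in I$ of that gap with $\sigma_i\ne0$. Otherwise put $U_{Ij}=0$. The matrix $U$ depends only on $M$ and the unmatched letters of $X$. Its row sums are at most $W\Gamma$ and its column sums are at most $\Gamma$. So $\|U\|^2\le W\Gamma^2$, and its rank is at most $2n/W$.

The first term of (4.5) becomes $\frac14z_2E_2[\tau^TA\tau]$. The matrix $A$ is determined by the same data and has zero diagonal. It satisfies $0\le A\le U^TU$ entrywise. By (3.3), the absolute value of this term is at most
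$$C\rho^4W\Gamma^2\big(\sqrt{hn/W}+h\big)=O(t^2\rho^3n)=o(\rho^2n).$$

*Step 3: the second term of (4.5) is large.* For $i\in I$ put
$$V_i(M)=V_I(M)=\sum_{j:(i,j)\in\mathcal T(M)}\tau_j,$$
so that $|V_i|\le KW$. We claim that
$$\mathbb E\sum_I\langle V_I\rangle m_I=\frac{z_1}2E_1\sum_IV_I\,(U\tau)_I-z_0E_0\sum_i\sigma_iV_i+o(\rho n).\tag{4.6}$$

Fix all letters except $X_i\in\{1,2\}$. Write $Z^{\{i\}}=Z_0R$ with $R=1+u\sigma$ and $|u|\le\eta$. Write the sum of $V_i$ over the matchings counted by $Z^{\{i\}}$ as $Z_0(\alpha+\alpha'\sigma)$. Direct calculation gives
$$\operatorname{avg}_\sigma\Big[\sigma\,\frac{\alpha+\alpha'\sigma}R\Big]=\operatorname{avg}_\sigma\Big[\frac{\alpha'}R-\frac{\alpha+\alpha'\sigma}R\cdot\frac uR\Big]+O(|\alpha||u|^3+|\alpha'|u^2).\tag{4.7}$$
By Lemma 4.1, up to errors $O(KW\zeta_i)$, the three expressions in brackets are $\sigma_i\langle V_i\rangle$, $Z_0\alpha'/Z$ and $\langle V_i\rangle m_i$.

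Adding an edge to a gap leaves $\mathcal T$ unchanged, unless the time interval of that gap contains a multiple of $L$. Therefore
$$\frac{Z_0\alpha'}Z=\frac1{2Z}\sum_{|M|=k-1}V_i(M)S_i(M)+O(KW\gamma_i).$$
Here $\gamma_i$ is $\Gamma/Z$ times the number of $(k-1)$-matchings in which column $i$ lies in a good gap containing such a time. We have $\sum_i\gamma_i\le C\rho^2\Gamma^2n/L\le Ct^2h$. The first term on the right is at most $KW\eta$ in absolute value, which also controls $\alpha'$ in the error term of (4.7). After summing over $i$, all the errors have expectation at most
$$CKW(n\eta^3+t^2h)=o(\rho n).$$
This proves (4.6).

The sum $\sum_IV_I(U\tau)_I$ is a quadratic form in $\tau$. Its matrix has norm at most $KW\Gamma$ and rank at most $2n/W$. Its conditional mean under $Q_{k-1}$ is $2/a$ times the number of points $(i,j)\in\mathcal T$ that lie in a gap of size at most $\Gamma$ and have $\sigma_i\ne0$.

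Under $P_1$, the expected number of regular gaps contained in $\mathcal T$ is at least $c_1k/2$. Each supplies at least $c\rho^{-2}$ such points. The error in (3.3) is at most
$$CKW\Gamma\big(\sqrt{hn/W}+h\big)=O(tn)=o(n/\rho).$$
So the first term on the right of (4.6) is at least $c_2\rho n$, where $c_2>0$ does not depend on $\varepsilon$.

For the second term, condition on $\mathcal T$ under $P_0$. The average relative entropy of $\omega$ with respect to $\mathbb P$ is then at most $C+2\varepsilon\rho^2n/W$. The form $\sum_{(i,j)\in\mathcal T}\sigma_i\tau_j$ has norm at most $KW$ and Hilbert–Schmidt norm at most $\sqrt{KnW}$. By (3.3),
$$\Big|E_0\sum_i\sigma_iV_i\Big|\le C\sqrt{K\varepsilon}\,\rho n+o(\rho n).$$
Fix $\varepsilon$ so that $C\sqrt{K\varepsilon}\le c_2/2$. The left side of (4.6) is then at least $c\rho n$.

For every matching, $\sum_IV_I^2\le K^2\sum_J(\sum_{j\in J}\tau_j)^2$, where $J$ runs over the blocks of rows. The right side has mean at most $K^2n$. The Cauchy–Schwarz inequality now gives $\mathbb E\sum_Im_I^2\ge c\rho^2n$. Together with Steps 1 and 2, this proves (4.4). ∎

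## 5 Upper bound for the variance

**Theorem 5.1.** *For each $a\ge2$ there are $\rho_0,C>0$ such that, for $n^{5/6}\le k\le\rho_0n$,*
$$\operatorname{Var}\mathbb E[F\mid X]\le C\,k^7/n^6.$$
*If also $k\ge n(\log n)^{-1/8}$, then $\operatorname{Var}F\le C\,k^7/n^6$.*

*Proof.* Take $\Gamma=\rho^{-20}$ and put $\Delta^2=\rho^7n$. Let $\bar m_i$ be the average of $m_i$ over $X_i\in\{1,2\}$.

*Step 1: replacing $D_iF$ by $\bar m_i$.* Write $Z^{\{i\}}=Z_0(1+u_i\sigma_i)$ for $X_i\in\{1,2\}$. In a good gap at column $i$, put $\nu=\sum_j\tau_j^2$. Balance gives $|S_i|\le Ct(\sqrt\nu+t)$.

Let $p_i$ be $Z_0^{-1}\sum\nu$, summed over the $(k-1)$-matchings whose gap at $i$ is good and has size greater than $\rho^{-3/2}$. Then $p_i\le2$. Use $|S_i|\le2t\rho^{-3/4}$ on the smaller gaps and the Cauchy–Schwarz inequality on the larger ones. With (2.2), this gives
$$|u_i|\le Ct\rho\big(\rho^{1/4}+\sqrt{p_i}\big).$$

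The quantity $Z_0p_i$ counts $k$-matchings, for $X_i=1$ or $2$, whose edge $e$ in column $i$ has $|e|>\rho^{-3/2}$. A matching has at most $Cn\rho^{3/2}$ such edges. Moreover, $Z\le CZ_0$ unless $\zeta_i\ge1$. Hence $\sum_i\mathbb Ep_i\le Cn\rho^{3/2}$, and so
$$\sum_i\mathbb Eu_i^6\le Ct^6\rho^{15/2}n=o(\Delta^2).$$

Up to the errors of Lemma 4.1, $D_iF=\operatorname{artanh}u_i$ and $\bar m_i=u_i/(1-u_i^2)$. Consequently
$$|\bar m_i|\le1,\qquad\sum_i\mathbb E(D_iF-\bar m_i)^2\le\Delta^2.\tag{5.1}$$
Let $F=\sum_SF_S$ be the Hoeffding decomposition. By (5.1) and the symmetry of $F$ in the letters and in the two words,
$$\sum_S|S|\,\|F_S\|_2^2\le Cn.\tag{5.2}$$

*Step 2: an entropy bound.* Give the $2n$ letters independent uniform labels in $[0,1]$, and let $A_s$ be the set of letters with labels at most $s$. For families indexed by $i$ and $s$, put
$$(\phi,\psi)=\int_0^1\sum_i\mathbb E[\phi_i\psi_i]\,ds,\qquad\|\psi\|_*^2=(\psi,\psi).$$
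Suppose that $\psi_i\in[-1,1]$ does not depend on $X_i$. Suppose also that $\psi_i^j\in[-1,1]$ depends on $\omega$ only through $X$ and the letters of $Y$ in $A_s$ other than $Y_j$, and that
$$\int_0^1\sum_i\mathbb E\max_j|\psi_i-\psi_i^j|\,ds\le\rho^{50}n.\tag{5.3}$$
We claim that
$$|(\bar m,\psi)|\le C\Delta\|\psi\|_*+C\Delta^2.\tag{5.4}$$

By (4.2), $\mathbb E[\bar m_i\psi_i]=\frac a4z_1E_1[\sigma_i^2\psi_iS_i]$. If row $j$ lies in a gap of size at most $\Gamma$, let $\Psi_j$ be the sum of $\sigma_i^2\psi_i^j$ over the columns of that gap. Otherwise put $\Psi_j=0$. By (4.1) and (5.3),
$$(\bar m,\psi)=\frac a4z_1\int_0^1E_1\sum_j\Psi_j\tau_j\,ds+O(\Delta^2).$$

For an unmatched row $j$, consider the $P_1$-law of $Y_j$ given $M$, $X$ and the other letters of $Y$ in $A_s$. Let $H_j(s)$ be its entropy relative to the uniform law. By Pinsker's inequality, the corresponding conditional mean of $\tau_j$ is at most $\sqrt{2H_j(s)}$ in absolute value. The chain rule, applied in the order of the labels, and (3.1) give
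$$\int_0^1E_1\sum_{j\text{ unmatched}}H_j(s)\,ds\le Ch.$$
Therefore
$$|(\bar m,\psi)|\le C\rho^2\sqrt h\,\Big(\int_0^1E_1\sum_j\Psi_j^2\,ds\Big)^{1/2}+C\Delta^2.\tag{5.5}$$

Let $R_i$ be the number of lattice points in the gap at column $i$ if that gap has size at most $\Gamma$, and zero otherwise. Then
$$\sum_j\Psi_j^2\le2\sum_iR_i\big(\psi_i^2+\max_j|\psi_i-\psi_i^j|^2\big).$$
Let $R_i'$ count the points of that gap at which the two letters agree. If its rows and columns are both balanced, then $R_i\le C(R_i'+t^4)$.

For every $\omega$ we have $\sum_{|M|=k-1}R_i'\le2T_{n,k}$. Indeed, a $k$-matching has at most two edges whose removal creates a gap containing column $i$. Hence $E_1[R_i'\psi_i^2]\le C\rho^{-2}\mathbb E\psi_i^2$. Using (4.1) and (5.3) for the remaining terms, we obtain
$$\int_0^1E_1\sum_j\Psi_j^2\,ds\le C\rho^{-2}\|\psi\|_*^2+C\Delta^2.$$
Since $\rho\sqrt h=\Delta$, (5.5) gives (5.4).

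Take first $\psi_i=\psi_i^j=\mathbb E[\bar m_i\mid X]$. Then $(\bar m,\psi)=\|\psi\|_*^2$, so $\|\psi\|_*\le C\Delta$. By (5.1) and the Efron–Stein inequality, this proves the first assertion of the theorem.

*Step 3: the whole variance.* Assume now that $\rho\ge(\log n)^{-1/8}$. For a function $G$ of $\omega$, let $\mathcal DG$ be the family $\mathbb E[D_iG\mid\omega_{A_s}]$. The Hoeffding decomposition gives
$$\|\mathcal DG\|_*^2=\sum_i\sum_{S\ni X_i}\frac{\|D_iG_S\|_2^2}{|S|}\le C\operatorname{Var}G.$$
For $G=F$, the symmetries of $F$ also give $\operatorname{Var}F\le C\|\mathcal DF\|_*^2$.

Let $d=\lceil\rho^{-7}\rceil$ and $\Phi=\sum_{|S|\le d}F_S$. By (5.2), $\operatorname{Var}(F-\Phi)\le C\Delta^2$. Let $\psi$ be $\mathcal D\Phi$ clipped to $[-1,1]$. Define $\psi^j$ in the same way, with $Y_j$ removed from $A_s$.

Put $\phi_i=\mathbb E[\bar m_i\mid\omega_{A_s}]$, which lies in $[-1,1]$. By (5.1), both $\|\phi-\mathcal DF\|_*$ and $\|\phi-\psi\|_*$ are at most $C\Delta$. Also $(\phi,\psi)=(\bar m,\psi)$. Granting (5.3), we conclude from (5.4) that
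$$\|\psi\|_*^2\le C\Delta\|\psi\|_*+C\Delta^2.$$
Hence $\|\psi\|_*\le C\Delta$, and $\operatorname{Var}F\le C\Delta^2$.

It remains to verify (5.3). Let $c_{ij}^2$ be the sum of $\|F_S\|_2^2$ over the sets $S$ of size at most $d$ that contain both $X_i$ and $Y_j$. By (5.2), $\sum c_{ij}^2\le Cdn$.

Let $F'$ be the value of $F$ at $(X,Y_2\cdots Y_nY_1)$. Apply (2.2) with the two words exchanged. With probability $1-O(n^{-100})$, both $F$ and $F'$ are within $\log(n+1)$ of $\log(1+T_k(X,Y_2\cdots Y_n))$. Thus $\|F-F'\|_2\le C\log n$. With cyclic indices, it follows that
$$\sum_{i,j}(c_{ij}-c_{i,j-1})^2\le d^2\|F-F'\|_2^2\le Cd^2\log^2n.$$

For every sequence $(x_j)_{j\le n}$,
$$\max_jx_j^2\le\frac1n\sum_jx_j^2+2\Big(\sum_jx_j^2\Big)^{1/2}\Big(\sum_j(x_j-x_{j-1})^2\Big)^{1/2}.$$
Hence $\sum_i\max_jc_{ij}^2\le Cd^2\sqrt n\log n$.

Clipping is $1$-Lipschitz, and conditional expectation is a contraction in $L^4$. So (H) and Hölder's inequality bound the left side of (5.3) by
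$$C^d\sum_i\Big(\sum_jc_{ij}^4\Big)^{1/4}\le C^d\,n^{1/2}\Big(\sum_{i,j}c_{ij}^2\Big)^{1/4}\Big(\sum_i\max_jc_{ij}^2\Big)^{1/4}\le C^dn^{7/8}\log n.$$
Since $d\le2(\log n)^{7/8}$, this is at most $\rho^{50}n$. ∎

**Remark 5.1.** We expect that $\operatorname{Var}F\asymp(k^5/n^4)^{2/3}+k^7/n^6$ throughout $n^{4/5}\le k\le\rho_0n$. We also expect Tracy–Widom fluctuations for $n^{4/5}\ll k\ll n^{10/11}$, and Gaussian ones for $k\gg n^{10/11}$. These statements are not proved here.

## 6 Variance of $\log(1+T_n)$ for large alphabets

In this section $Z=1+T_n$, $F=\log Z$ and $\rho=a^{-1/2}$. All constants are absolute, so $a$ may grow with $n$. The average $\langle\cdot\rangle$ is over all matchings, including the empty one.

**Theorem 6.1.** *There are $a_0,c,C>0$ such that, for $n\ge a\ge a_0$,*
$$c\,\frac n{a^2}\le\operatorname{Var}\log(1+T_n)\le C\frac n{\sqrt a}.$$

*Proof.* Since $Z\ge1$, Jensen's inequality gives, for any $\Phi(\omega,M)$,
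$$\mathbb E\langle\Phi\rangle\le\log\sum_{\text{chains }M}a^{-|M|}\,\mathbb E[e^\Phi\mid M\text{ is a matching}].\tag{6.1}$$
Also, the sum of $(z/a)^{|M|}$ over all chains is at most $e^{2\sqrt z\rho n}$. We begin with three estimates. They hold equally when the first word has $n-1$ letters, its matchings being regarded as chains in $[n]^2$.

(i) *We have $\mathbb E\langle|M|\rangle\asymp\rho n$.* The upper bound follows from (6.1). For the lower bound, cut the words into blocks of length $\lceil\sqrt a\rceil$. Each pair of corresponding blocks shares a letter with probability at least $c$, so $\mathbb EF\ge c\rho n$. Jensen's inequality gives
$$\mathbb EF+\mathbb E\langle|M|\rangle\log z\le2\sqrt z\,\rho n.$$
Take $z$ to be a small constant.

(ii) *For small fixed $\delta$ and large $a$, the expected number of gaps with a side shorter than $\delta/\rho$ is at most $C\rho n/\log(1/\delta)$.* Ignore the last gap, and give each short horizontal side the weight $\lambda=1/(4\delta)$. We have
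$$\rho\sum_{g\ge1}e^{-4\rho g}\lambda^{\mathbf 1(g<\delta/\rho)}\le\tfrac12.$$
So the sum in (6.1) is at most $2e^{5\rho n}$. Vertical sides are treated in the same way.

(iii) *Let $c_e$ count the rows in the two gaps adjacent to an edge $e$ that carry the letter of $e$. Then $\mathbb E\langle\sum_ec_e\rangle\le C\rho n/\log a$.* In (6.1), condition also on $X$. The unmatched rows then contribute independently. Each contributes at most $2$, and its contribution is nonzero with probability at most $2/a$. Apply (6.1) with $\Phi=\frac14(\log a)\sum_ec_e$.

For the upper bound of the theorem, let $N_i$ count the occurrences of $X_i$ among the rows of the gap at $i$ of $M\setminus\{i\}$. Given $M\setminus\{i\}$, column $i$ is unmatched with probability $1/(1+N_i)$. Deleting $X_i$ therefore lowers $F$ by at most $\langle\log(1+N_i)\rangle$. The square of this is at most $2\langle\mathbf 1(i\text{ is matched})N_i\rangle$. By the Efron–Stein inequality, (i) and (iii),
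$$\operatorname{Var}F\le C\,\mathbb E\Big\langle\sum_e(1+c_e)\Big\rangle\le C\rho n.$$

For the lower bound, delete columns $i$ and $i+1$. Let $Z_0$ and $\langle\cdot\rangle_0$ refer to the remaining words. Let $N_x$ count the rows carrying the letter $x$ in the gap at the place of deletion. Restoring the letters $x,x'$ gives
$$Z=Z_0(1+\alpha_x+\alpha_{x'}+\beta_{xx'}),\qquad\alpha_x=\langle N_x\rangle_0,\quad\beta_{xx}=\Big\langle\binom{N_x}2\Big\rangle_0,\quad\beta_{xx'}\ge0.$$
Put $u_x=\alpha_x/(1+\alpha_x)$, so that
$$1+\alpha_x+\alpha_{x'}=(1+\alpha_x)(1+\alpha_{x'})(1-u_xu_{x'}).$$
Let $x,x'$ be independent and uniform. Expanding the logarithms in power series gives
$$\begin{aligned}\mathbb E[F\mid X_i=X_{i+1}]-\mathbb EF&\le\mathbb E\log\frac{1-u_x^2}{1-u_xu_{x'}}+\mathbb E\frac{\beta_{xx}}{1+\alpha_x}\\&=-\sum_{p\ge1}\frac1p\,\mathbb E\operatorname{Var}_x(u_x^p)+\mathbb E\frac{\beta_{xx}}{1+\alpha_x}.\end{aligned}\tag{6.2}$$

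Now restore only the letter $x$, obtaining a uniform word $X'$ of length $n-1$. For the rest of the proof, $\langle\cdot\rangle$ refers to $(X',Y)$. Then $u_x$ is the probability that column $i$ is matched. The last term of (6.2), summed over $i$, equals $\frac12\mathbb E\langle\sum_ec_e\rangle$. We will show that
$$\sum_i\mathbb E\operatorname{Var}_x(u_x)\ge c\rho n.\tag{6.3}$$

Condition (3.4) holds trivially with $v=1$ and $L_0=1/\rho$. Apply Theorem 3.1 with small constants $\delta$ and $\varepsilon$, so that $W\asymp1/\rho$. At most $C\delta\rho n$ gaps have a side longer than $1/(\delta\rho)$. By (i) and (ii), we can therefore fix $\delta$ so that the expected number of edges in $\mathcal T$ is at least $c_3\rho n$, where $c_3>0$ does not depend on $\varepsilon$.

Let $\mathcal A_i=\{Y_j:(i,j)\in\mathcal T\}$, which has at most $KW$ elements, and put
$$H=\sum_i\big(\mathbf 1(X'_i\in\mathcal A_i)-|\mathcal A_i|/a\big).$$
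For fixed $Y$ and $\mathcal T$ and uniform $X'$, the summands are independent, centered and bounded. Their total variance is at most $nKW/a$. Conditioning on $\mathcal T$ costs at most $\varepsilon n/W$ in average relative entropy. By (E) and Bernstein's inequality, for $\varepsilon$ small enough,
$$\mathbb E\langle H\rangle\le C(\sqrt{K\varepsilon}+\varepsilon)\rho n\le c_3\rho n/4.$$

For large $a$, the matched columns contribute at least $c_3\rho n/2$ to $\mathbb E\langle H\rangle$. Put $p_x=\langle\mathbf 1(x\in\mathcal A_i)\rangle_0$. The contribution of column $i$ on the event that it is unmatched is $-\mathbb E\operatorname{Cov}_x(u_x,p_x)$. Hence
$$\sum_i\mathbb E\operatorname{Cov}_x(u_x,p_x)\ge c_3\rho n/4.$$
Since $\operatorname{Var}_x(p_x)\le KW/a\le C\rho$, the Cauchy–Schwarz inequality proves (6.3).

By (6.3) and (iii), the sum of (6.2) over $i$ is at most $-c\rho n$ once $a$ is large. So $\sum_i\mathbf 1(X_i=X_{i+1})$ has covariance at most $-c\rho n/a$ with $F$. Its variance is at most $n/a$. Therefore $\operatorname{Var}F\ge c\rho^2n/a=cn/a^2$. ∎
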